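\documentclass[letterpaper,11pt,conference,draftcls,onecolumn]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand\norm[1]{\lVert#1\rVert}
\newcommand\eps{\varepsilon}
\newcommand\cN{\mathcal N}
\newcommand\cP{\mathcal P}
\newcommand\ii{\mathrm i}

\begin{document}

\title{\LARGE \bf EXACT SYNCHRONIZATION TO UNKNOWN LIPSCHITZ POLICIES FOR NETWORKED HETEROGENEOUS AGENTS WITH BOUNDED DELAYS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study leader-follower networks of nonlinear heterogeneous agents with input-matched uncertainties. The agents must track a bounded reference generated by an unknown locally Lipschitz policy. Each follower receives only the time-stamped state histories of its neighbors, over a leader-rooted directed graph, with time-varying delays whose bound is unknown and may be arbitrarily large. We give a distributed controller that stores these histories and, for noise-free measurements, drives every agent to the current reference state. With $n$ states and $p$ inputs, the total time during which an error exceeds $\eps$ is $O(\eps^{-n})$ if $n=p$, $O(\eps^{1-n}\log(1/\eps))$ if $n=p+1$, and $O(\eps^{1-n})$ otherwise. For every positive delay, these orders are worst-case optimal among controllers that see the policy only along the reference trajectory. Small Lipschitz link noise yields a proportional ultimate bound. The guarantees persist under input saturation if the actuators meet an explicit condition that depends on the initial states but not on the graph or the delays.
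\end{abstract}

\section{Introduction}

A policy obtained by reinforcement learning (RL) is tuned to the model on which it was trained. One way to deploy it on different hardware is to run it on that model and let an adaptive inner loop make the plant follow the resulting trajectory~\cite{guha}. In a network, most agents see neither the policy nor this trajectory, and must infer the desired motion from their neighbors.

Arevalo-Castiblanco, Mojica-Nava and Uribe~\cite{source} study this problem with the distributed model reference approach of Baldi and Frasca~\cite{baldi}. Their main theorem asserts that heterogeneous agents with matched, linearly parameterized uncertainties synchronize to the reference. The graph is fixed and acyclic, and each follower reads the current states and control actions of its neighbors. No convergence rate is given. Cyclic graphs are considered for related laws in~\cite{cyclic}.

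Instantaneous observation allows the policy to be treated as an arbitrary bounded input~\cite{li}. With delays or outages this is no longer enough, since a follower must reproduce a motion that it has not yet seen. One option is to accept a lag~\cite{lag}. Results that remove the lag, or that allow disconnected graphs, use a model of the leader. They cover linear leaders under delays~\cite{lu,outflow}, a known reference system with delayed uncertain agents~\cite{mracdelay}, and unstable linear leaders on switching graphs~\cite{chen}. Uncertain leaders on switching graphs have been treated when they are linear~\cite{liu} or parameterized~\cite{yu}. Anticipating synchronization~\cite{voss} uses a copy of the driving system. We know of no earlier result on exact synchronization under delays when the reference vector field is only known to be Lipschitz, which is the natural description of an off-the-shelf ReLU policy.

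\textit{This paper shows that exact synchronization is possible in this case for every bounded delay, and determines its cost as a function of the accuracy.} Each follower forecasts the reference by replaying a similar episode from the past of a neighbor. This is Lorenz's method of analogues~\cite{lorenz}. Nearest-neighbor rules have been analyzed for arbitrary samples~\cite{kulkarni} and used in feedback~\cite{xie}, and sharp rates for online Lipschitz regression are given in~\cite{doron}. The difficulty in a network is that a follower learns from a neighbor that also makes mistakes, possibly at arbitrarily late times, and a mistake can be replayed many times. Our rule uses each recorded episode for at most two forecasts. A cap on reuse appears, for another purpose, in Blanchard's learning rule~\cite{blanchard}; we obtain ours from the classical first-child, next-sibling representation of a tree. The inner loop is a funnel controller~\cite{funnel,leetrenn}, and cycles are removed by a physical version of flooding~\cite{lynch}. Our lower bounds use space-filling trajectories, which also appear in the statistical estimation of differential equations~\cite{schotz}.

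All results assume matched uncertainties, a bounded reference with a locally Lipschitz vector field, and time-stamped records. The contributions are the following.
\begin{itemize}
\item We prove exact synchronization from noise-free neighbor states alone, on every rooted digraph and under every bounded delay, with a bound on the time spent at error above $\eps$ (Theorem~\ref{thm:main}). Neither the policy nor the uncertainties are parameterized.
\item We prove that this bound has the optimal order in $\eps$ for every controllable nominal pair, when the policy is seen only along the reference trajectory (Theorem~\ref{thm:lower}).
\item For $n\ge2$, we characterize the link schedules that permit deterministic synchronization, on acyclic graphs from states alone and on arbitrary graphs with forwarding (Corollary~\ref{cor:switch}).
\item We extend the upper bounds to saturated inputs under a local condition on the actuator level (Proposition~\ref{prop:sat}).
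\end{itemize}

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:leader} treats the leader. Section~\ref{sec:followers} contains the follower design and the main theorem. Section~\ref{sec:sat} adds saturation, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation.} Norms are Euclidean or induced, and $\norm{e}_a=\limsup_{t\to\infty}\norm{e(t)}$. The first standard basis vector is $\iota$, the imaginary unit is $\ii$, and $|U|$ is the Lebesgue measure of $U\subset\mathbb R$. We write $\operatorname{sym}X=(X+X^\top)/2$. The letter $c$ denotes positive constants that may change between occurrences and never depend on $\eps$ or on time. Solutions are understood in the sense of Carath\'eodory, and statements apply to every maximal solution.

\section{Problem Formulation}\label{sec:problem}

Agent $i\in\{1,\dots,N\}$ has state $x_i\in\mathbb R^n$, input $u_i\in\mathbb R^p$, and dynamics
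\begin{equation}\label{eq:agent}
\dot x_i=Ax_i+B_i\big(\Lambda_iu_i+d_i(t,x_i)\big),
\end{equation}
where $\Lambda_i$ and $d_i$ are unknown.

\begin{assumption}\label{as:agents}
The pair $(A,B)$ is known and controllable, and $B$ has full column rank $p$. Agent $i$ knows an invertible $G_i$ with $B_i=BG_i$, and $\operatorname{sym}\Lambda_i\succ0$. The function $d_i$ is measurable in $t$, continuous in $x$, and bounded for bounded $x$, uniformly in $t$.
\end{assumption}

A policy $\pi$ drives the reference model
\begin{equation}\label{eq:ref}
\dot x_m=Ax_m+B\big(f_m(x_m)+u_m\big),\qquad u_m=\pi(x_m).
\end{equation}
Put $F(x)=Ax+B(f_m(x)+\pi(x))$ and $e_i=x_i-x_m$.

\begin{assumption}\label{as:policy}
There are unknown constants $L,R>0$ such that $\norm{x_m(t)}\le R$ for all $t\ge0$, and $F$ is $L$-Lipschitz and bounded by $L$ on $\{\norm x\le R\}$.
\end{assumption}

We denote this class of references by $\cP(L,R)$, and the union of these classes by $\cP$. A reference may be chaotic, and no excitation is required.

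\begin{remark}
The agents in~\cite{source} are $\dot x_i=A_i\sigma(x_i)+B_i\Lambda(u_i+w_i(x_i))$, with $A_i+B_i\Lambda K^*_{mi}=A_m$ and $B_i\Lambda K^*_{ri}=B_m$. The proofs there use $\Lambda\succ0$ and a canonical form $A_m\sigma(x)=Ax+B_mf_m(x)$, where $A$ is the nilpotent shift and $(A,B_m)$ is stabilizable, hence controllable. For $B_m$ of full column rank, these agents satisfy Assumption~\ref{as:agents} with $B=B_m$ and $d_i=\Lambda(w_i-K^*_{mi}\sigma)$.
\end{remark}

The agents share a clock and measure their own states. The leader, agent $1$, also observes $(x_m,u_m)$. The followers receive data over a directed graph $\mathcal G$. For an edge $(j,i)$, follower $i$ knows at time $t$ the record
\begin{equation}\label{eq:record}
z_{ij}(s)=x_j(s)+\nu_{ij}(s),\qquad 0\le s\le\theta_{ij}(t).
\end{equation}
Here $\theta_{ij}$ is nondecreasing and $\theta_{ij}(t)\le t$; a negative value means that nothing has arrived. The link noise $\nu_{ij}$ is Lipschitz and bounded by $\bar\nu$. This model includes time-varying delays, and outages after which the backlog is delivered. No control actions or controller variables are exchanged.

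\begin{assumption}\label{as:graph}
Every follower is reachable from agent $1$ in $\mathcal G$. There is an unknown $\bar\tau$ such that $t-\theta_{ij}(t)\le\bar\tau$ on all edges and for all $t$.
\end{assumption}

We measure convergence by the total time spent at a given error level. For $\eps>0$, let
\begin{equation}\label{eq:Phi}
\Phi(\eps)=\begin{cases}
\eps^{-n},&n=p,\\
\eps^{1-n}\log(2+1/\eps),&n=p+1,\\
\eps^{1-n},&n\ge p+2.
\end{cases}
\end{equation}

\begin{definition}\textit{(Error count)}
For a signal $e$, let $\cN(e,\eps)$ be the number of integers $\ell\ge0$ with $\sup_{[\ell,\ell+1]}\norm e>\eps$. For a sequence, it is the number of terms above $\eps$. Let $\Psi$ be $\Phi$ or a power $\eps^{-\kappa}$ with $\kappa>0$. A bounded signal is \textit{$\Psi$-small} if $\cN(e,\eps)\le c\Psi(\eps)$ for $0<\eps\le1$.
\end{definition}

We have $|\{t:\norm{e(t)}>\eps\}|\le\cN(e,\eps)$ and $\norm e_a=\inf\{\eps:\cN(e,\eps)<\infty\}$. In particular, $\Psi$-small signals tend to zero. Each $\Psi$ satisfies
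\begin{equation}\label{eq:gauge}
\Psi(\eps/2)\le c\Psi(\eps),\qquad \Psi(h\eps)\le h^{-\kappa}\Psi(\eps)\quad(h\ge1),
\end{equation}
with $\kappa=1$ for $\Phi$. Thus finite sums and multiples of $\Psi$-small signals are $\Psi$-small. So are exponentially decaying signals.

\begin{example}
Pendulums with different unknown masses, lengths and friction coefficients satisfy Assumption~\ref{as:agents} with $n=2$ and $p=1$. Suppose the policy produces $x_m(t)=(\cos t,-\sin t)^\top$. If each follower in a chain perfectly copies a state delayed by $\tau$, the error after $k$ links is $2|\sin(k\tau/2)|$ at all times. Theorem~\ref{thm:main} makes this error vanish without knowledge of the policy.
\end{example}

\section{Command Tracking for MIMO Leader Agents}\label{sec:leader}

All agents use a matrix $C\in\mathbb R^{p\times n}$ such that $CB=I$ and the restriction of $(I-BC)A$ to $\ker C$ is Hurwitz. To construct it, take coordinates with $B=[0\ \ I]^\top$. The upper blocks $(A_{11},A_{12})$ of $A$ form a controllable pair, so we can take $C=[C_1\ \ I]$ with $A_{11}-A_{12}C_1$ Hurwitz. If $n=p$, take $C=B^{-1}$.

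\begin{lemma}\label{lem:output}
There are $c_0,\lambda>0$ such that every solution of $\dot e=Ae+Bv$, for any input $v$, satisfies
\begin{equation}\label{eq:iss}
\norm{e(t)}\le c_0\Big(\mathrm e^{-\lambda t}\norm{e(0)}+\norm{Ce(t)}+\int_0^t\mathrm e^{-\lambda(t-s)}\norm{Ce(s)}\,ds\Big).
\end{equation}
Consequently, $\norm e_a\le c\norm{Ce}_a$, and $e$ is $\Psi$-small whenever $Ce$ is.
\end{lemma}

\begin{proof}
The signal $w=e-BCe$ lies in $\ker C$ and solves $\dot w=(I-BC)A(w+BCe)$. Variation of constants gives~\eqref{eq:iss} and the bound on $\norm e_a$.

Let $a_\ell=\sup_{[\ell,\ell+1]}\norm{Ce}$, with $\norm{e(0)}$ added to $a_0$. By~\eqref{eq:iss},
\[
\sup_{[\ell,\ell+1]}\norm e\le c\sum_{j=0}^{\ell}\mathrm e^{-\lambda j}a_{\ell-j}\le c_1\max_{0\le j\le\ell}\mathrm e^{-\lambda j/2}a_{\ell-j}.
\]
If $Ce$ is $\Psi$-small, then $\cN(a,\eps)\le c\Psi(\eps)$ for all $\eps>0$, since $a$ is bounded. Therefore
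\[
\cN(e,c_1\eps)\le c\sum_{j\ge0}\Psi(\eps\mathrm e^{\lambda j/2})\le c\Psi(\eps),
\]
and~\eqref{eq:gauge} completes the proof.
\end{proof}

It is thus enough to make $Cx_i$ follow a suitable command $\xi_i$. Fix common design constants $0\le\rho_\infty<\rho_0$ and let $\rho(t)=\rho_\infty+(\rho_0-\rho_\infty)\mathrm e^{-t}$. Every agent uses the funnel law
\begin{equation}\label{eq:law}
u_i=-\frac{G_i^\top\omega_i}{1-\norm{\omega_i}^2},\qquad \omega_i=\frac{\tilde y_i}{\rho},\qquad \tilde y_i=Cx_i-\xi_i.
\end{equation}
At each integer time $\ell\ge0$, it selects a candidate signal $g_{i,\ell}$ and sets
\begin{equation}\label{eq:blend}
\xi_i(t)=(\ell+1-t)g_{i,\ell-1}(t)+(t-\ell)g_{i,\ell}(t),\qquad t\in[\ell,\ell+1],
\end{equation}
with $g_{i,-1}\equiv Cx_i(0)$. The leader chooses
\begin{equation}\label{eq:leader}
g_{1,0}\equiv Cx_1(0)+4\rho_0\iota,\qquad g_{1,\ell}=Cx_m\quad(\ell\ge1).
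\end{equation}
The initial displacement, which can be arbitrarily small, will tell its neighbors to start moving.

\begin{proposition}\label{prop:leader}
Let Assumption~\ref{as:agents} hold. Let $\xi_i$ be bounded and Lipschitz on $[0,T]$ or $[0,\infty)$, with $\xi_i(0)=Cx_i(0)$. Then the solution of~\eqref{eq:agent} and~\eqref{eq:law} exists on this interval and satisfies $\norm{\tilde y_i}<\rho$. The signals $x_i,\dot x_i,u_i$ have bounds that are independent of $T$ and depend on $\xi_i$ only through its supremum and Lipschitz constant.

Under Assumption~\ref{as:policy} and~\eqref{eq:leader}, we have $\norm{e_1}_a\le c\rho_\infty$, and $e_1$ decays exponentially if $\rho_\infty=0$.
\end{proposition}

\begin{proof}
We follow the usual funnel argument. On the maximal interval where $\norm{\omega_i}<1$, the output $Cx_i$ is bounded, and~\eqref{eq:iss} bounds $x_i$. Hence
\[
\norm{CAx_i+G_id_i-\dot\xi_i-\dot\rho\,\omega_i}\le D
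\]
for a constant $D$ with the stated dependence. Let $\mu>0$ be the smallest eigenvalue of $\operatorname{sym}(G_i\Lambda_iG_i^\top)$. Almost everywhere,
\[
\frac\rho2\frac{d}{dt}\norm{\omega_i}^2\le D\norm{\omega_i}-\frac{\mu\norm{\omega_i}^2}{1-\norm{\omega_i}^2}.
\]
Since $\omega_i(0)=0$, it follows that $\norm{\omega_i}/(1-\norm{\omega_i}^2)\le D/\mu$. This bounds $u_i$ and $\dot x_i$ and keeps $\norm{\omega_i}$ away from $1$, so the solution extends to the whole interval. For the leader, $Ce_1=\tilde y_1$ when $t\ge2$, and~\eqref{eq:iss} gives the last claims.
\end{proof}

\section{Distributed Control with Policy Forecasting}\label{sec:followers}

We first define the forecasts that a follower builds from a continuous record $z$. For each integer $k\ge1$, choose a minimizer $(b_k,t_k)$ of
\begin{equation}\label{eq:nn}
r_k=\min\big\{\norm{z(t)-z(b)}:\ b\in\{0,\dots,k-1\},\ |t-k|\le\tfrac14\big\},
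\end{equation}
and put $r_0=0$. Next, choose an earlier index $k^-$ and a time $t_k^-$ as follows.
\begin{itemize}
\item If $b_l=b_k$ for some $1\le l<k$, let $k^-$ be the largest such $l$, and let $t_k^-=t_{k^-}$.
\item Otherwise, let $k^-=b_k$ and $t_k^-=b_k$.
\end{itemize}
A given $l$ can equal $k^-$ only for the first $k$ with $b_k=l$ and for the first $k>l$ with $b_k=b_l$. Thus \textit{the map $k\mapsto k^-$ is at most two-to-one}. Also,
\begin{equation}\label{eq:gap}
|t_k^--k^-|\le\tfrac14,\qquad \Delta_k:=t_k-t_k^-\ge\tfrac12,\qquad \norm{z(t_k)-z(t_k^-)}\le r_k+r_{k^-}.
\end{equation}
The $k$th forecast repeats the increments recorded between these two times:
\begin{equation}\label{eq:forecast}
\hat z_k(t)=\begin{cases}
z(t),&t_k^-\le t\le t_k,\\
\hat z_k(t-\Delta_k)+z(t_k)-z(t_k^-),&t>t_k.
\end{cases}
\end{equation}
It uses $z$ only on $[0,k+\frac14]$. It is continuous and inherits any Lipschitz constant of $z$.

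A follower holds its output until it sees a neighbor move. Precisely, let $\ell_i$ be the first integer time at which some received record of follower $i$ contains a time $s$ with
\begin{equation}\label{eq:flag}
\norm{Cz_{ij}(s)-Cz_{ij}(0)}\ge2\rho_0.
\end{equation}
The follower adopts one such $j$ as its \textit{parent}, builds the forecasts from $z=z_{ij}$, and uses
\begin{equation}\label{eq:follower}
g_{i,\ell}=\begin{cases}
Cx_i(0),&\ell<\ell_i,\\
C\hat z_{k(\ell)},&\ell>\ell_i\text{ and }k(\ell):=\lfloor\theta_{ij}(\ell)-\frac14\rfloor\ge1,\\
Cx_i(0)+4\rho_0\iota,&\text{otherwise}.
\end{cases}
\end{equation}
We set $\ell_1=0$. The design does not use $L$, $R$, $\bar\tau$ or $N$.

The analysis begins by counting how often the reference can do something new. Let $\Gamma_k=x_m([k-\frac18,k+\frac18])$ for $k\ge1$. Let $P(\eps)$ be the largest number of indices whose arcs $\Gamma_k$ are at pairwise distance greater than $\eps$.

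\begin{lemma}\label{lem:pack}
Under Assumptions~\ref{as:agents} and~\ref{as:policy}, $P(\eps)\le c\Phi(\eps)$ for $0<\eps\le1$, where $c$ depends only on $A,B,L,R$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $(\operatorname{im}B)^\perp$. Then $\Pi F(x)=\Pi Ax$. Controllability gives $\operatorname{rank}[A\ \ B]=n$, so $\Pi A$ has rank $n-p$. Consider the measure
\[
d\mathsf m=\frac{dx}{\eps+\norm{\Pi Ax}}.
\]
Integrate first along $\ker\Pi A$, and then in polar coordinates on its orthogonal complement. The ball of radius $R+1$ has measure at most $c/\eps$, $c\log(2+1/\eps)$ or $c$ when $n-p$ is $0$, $1$ or at least $2$, respectively. In all cases its measure is at most $c\eps^{n-1}\Phi(\eps)$.

Fix $k$ and let $v=\norm{\dot x_m(k)}$. Gr\"onwall's inequality gives
\[
\norm{\dot x_m(k+s)-\dot x_m(k)}\le(\mathrm e^{L|s|}-1)v,\qquad |s|\le\tfrac18.
\]
Hence $\eps+\norm{\Pi Ax}\le c(\eps+v)$ on the $\eps/2$-neighborhood $V_k$ of $\Gamma_k$. With $s_0=\min\{1/8,1/(3L)\}$, the same inequality shows that the chord from $x_m(k)$ to $x_m(k+s_0)$ has length at least $s_0v/2$.

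Every hyperplane that cuts this chord orthogonally meets $\Gamma_k$. Its intersection with $V_k$ therefore contains an $(n-1)$-dimensional ball of radius $\eps/2$. Since $V_k$ also contains an $n$-dimensional ball of that radius, its volume is at least $c\eps^{n-1}(\eps+v)$. Thus $\mathsf m(V_k)\ge c\eps^{n-1}$. Arcs at distance greater than $\eps$ have disjoint neighborhoods, and the claim follows.
\end{proof}

The next lemma shows that errors in the record increase the error count by only a constant factor.

\begin{lemma}\label{lem:forecast}
Let Assumption~\ref{as:policy} hold, let $z$ be continuous, and let $H\ge1$. Define $E_k=\sup_{[t_k,t_k+H]}\norm{\hat z_k-x_m}$. There is a constant $c=c(L,H)$ such that
\[
\cN(E,c\eps)\le c\big(P(\eps)+\cN(z-x_m,\eps)\big)\qquad\text{for all }\eps>0.
\]
\end{lemma}

\begin{proof}
For $k\ge0$, let $\eta_k$ be the supremum of $\norm{z-x_m}$ over $[k-1,k+H+1]\cap[0,\infty)$. Each unit interval meets at most $H+4$ of these windows, so
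\begin{equation}\label{eq:eta}
\cN(\eta,\eps)\le(H+4)\,\cN(z-x_m,\eps).
\end{equation}
Put $S_k=r_k+r_{k^-}+\eta_k+\eta_{k^-}$. By~\eqref{eq:gap}, $\norm{x_m(t_k)-x_m(t_k^-)}\le S_k$. Since the reference is autonomous, Gr\"onwall's inequality yields
\begin{equation}\label{eq:shift}
\norm{x_m(t)-x_m(t-\Delta_k)}\le\mathrm e^{LH}S_k,\qquad t\in[t_k,t_k+H].
\end{equation}
For $t\in(t_k,t_k+H]$, let $q=\lceil(t-t_k)/\Delta_k\rceil\le2H+1$ and $t'=t-q\Delta_k$. Then $t_k^-\le t'\le\min\{t_k,t_k^-+H\}$, and
\[
\hat z_k(t)=z(t')+q\big(z(t_k)-z(t_k^-)\big).
\]
We have $\norm{z(t')-x_m(t')}\le\eta_{k^-}$. Applying~\eqref{eq:shift} $q$ times gives
\begin{equation}\label{eq:Ek}
E_k\le c_1S_k,\qquad c_1=1+(2H+1)(1+\mathrm e^{LH}).
\end{equation}

We now count the large $r_k$. Suppose that $1\le b<k$, that $\eta_b,\eta_k\le\eps$, and that $\Gamma_b$ and $\Gamma_k$ are within distance $\eps$. Then $\norm{x_m(k+s)-x_m(b+s')}\le\eps$ for some $|s|,|s'|\le\frac18$. Following both points along the reference for time $-s'$ gives
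\[
\norm{x_m(k+s-s')-x_m(b)}\le\mathrm e^{L/8}\eps.
\]
The pair $(b,k+s-s')$ is allowed in~\eqref{eq:nn}. Hence $r_k\le c_2\eps$, where $c_2=\mathrm e^{L/8}+2$.

It follows that the indices with $\eta_k\le\eps$ and $r_k>c_2\eps$ have arcs at pairwise distance greater than $\eps$. So the set $\mathcal B=\{k:\eta_k>\eps\text{ or }r_k>c_2\eps\}$ has at most $P(\eps)+\cN(\eta,\eps)$ elements. By~\eqref{eq:Ek}, $E_k>4c_1c_2\eps$ forces $k\in\mathcal B$ or $k^-\in\mathcal B$. Since $k\mapsto k^-$ is at most two-to-one, this happens for at most $3\,\#\mathcal B$ indices. Now use~\eqref{eq:eta}.
\end{proof}

These lemmas lead to the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:agents}--\ref{as:graph} hold, and let $\norm C\bar\nu\le\rho_0/2$. Apply~\eqref{eq:law}--\eqref{eq:blend}, with~\eqref{eq:leader} for the leader and~\eqref{eq:follower} for the followers. For all initial states and every agent $i$:
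\begin{enumerate}
\item[(i)] The solution exists for all time, and $x_i,\dot x_i,u_i$ are bounded.
\item[(ii)] $\norm{e_i}_a\le c(\rho_\infty+\bar\nu)$, where $c$ depends only on $A,B,C,L,\bar\tau,N$.
\item[(iii)] If $\rho_\infty=\bar\nu=0$, then $x_i(t)-x_m(t)\to0$ and
\[
\cN(e_i,\eps)\le c\,\Phi(\eps),\qquad0<\eps\le1.
\]
For fixed agents, initial states and design constants, $c$ is uniform over $\cP(L,R)$ and over all delays bounded by $\bar\tau$.
\item[(iv)] If $\rho_\infty=\bar\nu=0$ and the reference orbit can be covered by $O(\eps^{-\kappa})$ balls of radius $\eps$, with $\kappa>0$, then also $\cN(e_i,\eps)=O(\eps^{-\kappa})$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Existence.} The follower commands on $[\ell,\ell+1]$ are determined by data from $[0,\ell]$. They are Lipschitz if these data are, and~\eqref{eq:blend} is continuous at the integers. Proposition~\ref{prop:leader} and induction on $\ell$ give existence for all time, with $\norm{\tilde y_i}<\rho\le\rho_0$.

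\textit{The parents form a tree.} On $[0,\ell_j]$, the command of agent $j$ equals $Cx_j(0)$. The left side of~\eqref{eq:flag} is then less than $\rho_0+2\norm C\bar\nu\le2\rho_0$. At $s=\ell_j+1$, the command equals $Cx_j(0)+4\rho_0\iota$, and the left side exceeds $2\rho_0$.

The second fact gives $\ell_i\le\ell_j+1+\lceil\bar\tau\rceil$ for each edge $(j,i)$. By reachability, $\ell_i\le N(\bar\tau+2)$ for all $i$. The first fact gives $\ell_j<\ell_i$ when $j$ is the parent of $i$. Every chain of parents therefore ends at the leader.

\textit{Boundedness.} We use induction along this tree, starting from Proposition~\ref{prop:leader}. Suppose (i) holds for the parent $j$ of $i$. Then $z_{ij}$ is bounded and Lipschitz. If $k=k(\ell)\ge1$, then $\ell-\bar\tau-\frac32<t_k\le\ell$, so
\begin{equation}\label{eq:horizon}
[\ell,\ell+2]\subset[t_k,t_k+H],\qquad H=\bar\tau+4.
\end{equation}
The forecasts are uniformly bounded and uniformly Lipschitz on these intervals. Hence $\xi_i$ is bounded and Lipschitz, and Proposition~\ref{prop:leader} gives (i) for agent $i$.

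\textit{Error propagation.} For $\ell\ge N(\bar\tau+2)+3$, both candidates in~\eqref{eq:blend} are forecasts. By~\eqref{eq:horizon},
\[
\sup_{[\ell,\ell+1]}\norm{\xi_i-Cx_m}\le\norm C\max\{E_{k(\ell-1)},E_{k(\ell)}\}.
\]
Each $k$ equals $k(\ell)$ for at most $\bar\tau+2$ integers $\ell$. Lemma~\ref{lem:forecast} therefore gives
\begin{equation}\label{eq:recursion}
\cN(\xi_i-Cx_m,c\eps)\le c\big(1+P(\eps)+\cN(e_j+\nu_{ij},\eps)\big).
\end{equation}
Moreover, $Ce_i=\tilde y_i+(\xi_i-Cx_m)$, and $\dot e_i-Ae_i\in\operatorname{im}B$, so Lemma~\ref{lem:output} applies to $e_i$.

By Lemma~\ref{lem:pack}, the right side of~\eqref{eq:recursion} is finite for every $\eps>\norm{e_j}_a+\bar\nu$. Thus
\begin{equation}\label{eq:ub}
\norm{e_i}_a\le c\big(\norm{\tilde y_i}_a+\norm{e_j}_a+\bar\nu\big),
\end{equation}
and (ii) follows by induction.

Finally, let $\rho_\infty=\bar\nu=0$ and suppose that $P\le c\Psi$ on $(0,1]$. The signals $e_1$ and $\tilde y_i$ decay exponentially, so they are $\Psi$-small. If $e_j$ is $\Psi$-small, then so is $\xi_i-Cx_m$ by~\eqref{eq:recursion}, and so is $e_i$ by Lemma~\ref{lem:output}. Taking $\Psi=\Phi$ proves (iii); all bounds used the reference only through $L,R$ and the delays only through $\bar\tau$. For (iv), note that a ball of radius $\eps/2$ meets at most one of the arcs counted by $P(\eps)$, and take $\Psi(\eps)=\eps^{-\kappa}$.
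\end{proof}

\begin{remark}
Integrating $\min\{T,c\Phi(\eps)\}$ over the bounded range of error levels bounds $\int_0^T\norm{e_i}\,dt$. The result is $O(\log^2T)$ for pendulums and $O(T^{1-1/(n-1)})$ for $n\ge p+2$. The same bounds hold for the excess over the reference of any locally Lipschitz running cost of the state.
\end{remark}

When $\rho_\infty=0$, the gain in~\eqref{eq:law} grows, although the input stays bounded. Under the parameterization used in~\cite{source}, convergence can be obtained with bounded gains. Suppose that $\Lambda_i$ is symmetric and $d_i=\Lambda_iW_i\phi_i(x_i)$, with $\phi_i$ known and continuous and $W_i$ unknown. Replace~\eqref{eq:law} by
\begin{equation}\label{eq:mrac}
u_i=-q_i-\Theta_i\varphi_i,\quad \dot\Theta_i=q_i\varphi_i^\top,\quad
q_i=\frac{G_i^\top\tilde y_i}{\rho_0^2-\norm{\tilde y_i}^2},\quad
\varphi_i=\begin{bmatrix}\phi_i(x_i)\\G_i^{-1}(CAx_i-\dot\xi_i)\end{bmatrix}.
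\end{equation}
Followers compute $\dot\xi_i$ from their records. The leader computes it from $(x_m,u_m)$ and $f_m$, which it must now know.

\begin{corollary}\label{cor:mrac}
With this parameterization, Assumptions~\ref{as:agents}--\ref{as:graph} and $\bar\nu=0$, the law~\eqref{eq:mrac} gives $e_i\to0$ for all agents and all initial conditions. The signals $x_i$, $u_i$, $\Theta_i$ and $(\rho_0^2-\norm{\tilde y_i}^2)^{-1}$ are bounded.
\end{corollary}

\begin{proof}
With $\tilde\Theta_i=\Theta_i-[W_i\ \ \Lambda_i^{-1}]$, we have $\dot{\tilde y}_i=-G_i\Lambda_i(q_i+\tilde\Theta_i\varphi_i)$. The barrier Lyapunov function (cf.~\cite{tee})
\[
V=-\tfrac12\log\big(1-\norm{\tilde y_i}^2/\rho_0^2\big)+\tfrac12\operatorname{tr}\big(\tilde\Theta_i^\top\Lambda_i\tilde\Theta_i\big)
\]
satisfies $\dot V=-q_i^\top\Lambda_iq_i$. Hence $\Theta_i$ is bounded, $\norm{\tilde y_i}$ stays away from $\rho_0$, and $\tilde y_i$ is square integrable. For a bounded Lipschitz command,~\eqref{eq:iss} then bounds $x_i$, and hence $u_i$ and $\dot x_i$. Barbalat's lemma gives $\tilde y_i\to0$. These are the only properties of the inner loop used to derive (i) and~\eqref{eq:ub}. Since $e_1\to0$ by Lemma~\ref{lem:output}, induction proves the claim.
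\end{proof}

We next allow individual links to be down for unbounded periods, or forever. Consider two noise-free settings.
\begin{enumerate}
\item[(a)] The graph is rooted and acyclic, as in~\cite{source}, and followers receive only the records~\eqref{eq:record}. Put $\vartheta_i(t)=\max_j\theta_{ij}(t)$, the maximum being over in-neighbors.
\item[(b)] The graph is arbitrary and time-varying, and agents may forward data. Let $\vartheta_i(t)$ be the supremum of the times at which a message can leave the leader and reach $i$ by time $t$, or $-1$ if there are none.
\end{enumerate}
The difference $t-\vartheta_i(t)$ is an age of information, a quantity used for distributed observers in~\cite{mitra}.

\begin{corollary}\label{cor:switch}
Let Assumption~\ref{as:agents} hold, in setting (a) or (b). If
\begin{equation}\label{eq:age}
\sup_{t\ge0}\big(t-\vartheta_i(t)\big)<\infty\qquad\text{for every follower }i,
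\end{equation}
then a distributed controller keeps states and inputs bounded and makes all $e_i$ $\Phi$-small, for every reference in $\cP$. If $n\ge2$ and~\eqref{eq:age} fails, then no deterministic controller with this information achieves synchronization for every reference in $\cP$.
\end{corollary}

\begin{proof}
Take $\rho_\infty=0$ and $\ell_i=0$ for all agents. In (a), let $j(l)$ be the first in-neighbor, checked at integer times and with ties broken by index, whose record covers $[0,l+1]$. Follower $i$ forecasts from
\[
z(t)=(l+1-t)z_{ij(l)}(t)+(t-l)z_{ij(l+1)}(t),\qquad t\in[l,l+1].
\]
At time $\ell$, this record is known up to $\vartheta_i(\ell)-2$, which replaces $\theta_{ij}(\ell)$ in~\eqref{eq:follower}. It is bounded and Lipschitz if the states of the in-neighbors are, and $\norm{z-x_m}\le\sum_j\norm{e_j}$ over these neighbors. The induction in Theorem~\ref{thm:main} now runs in a topological order of $\mathcal G$.

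In (b), the agents forward the record of $x_m$. Each follower uses $z=x_m$, again up to $\vartheta_i(\ell)-2$, and the last term of~\eqref{eq:recursion} vanishes. The converse in both settings is Proposition~\ref{prop:age} below.
\end{proof}

Condition~\eqref{eq:age} holds, in particular, if active links deliver their backlog and their union over every window of some fixed length is rooted at the leader. In (a), each follower then receives an update in every window. In (b), the set of agents that hold a given datum grows in every window until it contains all agents.

\section{Synchronization with Input Magnitude Saturation}\label{sec:sat}

Suppose that each component of $u_i$ is clipped at $\pm\bar u_i$. Some restriction is now unavoidable. The plant $\dot x=x+\operatorname{sat}(u)$ satisfies the matching conditions with $A_m=-1$, yet it diverges from $x(0)>\bar u$ under every input. Thus the global convergence asserted in the proof of~\cite[Proposition 2]{source} needs an additional hypothesis. We give one that involves only the agent and the reference bounds.

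Let agent $i$ know a number $Y_i\ge\max\{\norm CR,\ \norm{Cx_i(0)}+4\rho_0\}$. Let $\bar\xi_i$ be the projection of $\xi_i$ onto the ball of radius $Y_i$, and use
\begin{equation}\label{eq:satlaw}
u_i=-\frac{\bar u_i\,G_i^\top\tilde y_i}{\norm{G_i}\max\{\norm{\tilde y_i},\rho/2\}},\qquad \tilde y_i=Cx_i-\bar\xi_i.
\end{equation}
Since $\norm{u_i}\le\bar u_i$, this input passes through the actuator unchanged. For the analysis, let $Q_i=G_i\Lambda_iG_i^\top/\norm{G_i}$, let $\mu_i$ be the smallest eigenvalue of $\operatorname{sym}Q_i$, and define
\begin{gather*}
\kappa_i=4\norm{Q_i}/\mu_i\ge4,\qquad X_i=c_0\big(\norm{x_i(0)}+(1+1/\lambda)(\kappa_iY_i+1)\big),\\
D_i=\sup\{\norm{CAx+G_id_i(t,x)}:\ t\ge0,\ \norm x\le X_i\}.
\end{gather*}

\begin{proposition}\label{prop:sat}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that
\begin{equation}\label{eq:margin}
\gamma_i:=\tfrac12\mu_i\bar u_i-D_i-\max\{4\rho_0,\norm CL\}>0\qquad\text{for all }i.
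\end{equation}
Then (i)--(iv) hold with~\eqref{eq:satlaw} in place of~\eqref{eq:law}, with constants that may also depend on $\kappa_i,Y_i,\gamma_i$. Condition~\eqref{eq:margin} does not involve $N$, $\mathcal G$ or $\bar\tau$.
\end{proposition}

\begin{proof}
Let $\zeta$ be a Lipschitz signal with $\norm{\dot\zeta}\le\max\{4\rho_0,\norm CL\}$, and put $w=Cx_i-\zeta$. Suppose that, at some time,
\begin{equation}\label{eq:threshold}
\norm{x_i}\le X_i,\qquad \norm w\ge\max\{\kappa_i\norm{\bar\xi_i-\zeta},\ 2\rho/3\}.
\end{equation}
Then $\norm{\tilde y_i}\ge\frac34\norm w\ge\rho/2$, and the unit vectors along $w$ and $\tilde y_i$ differ by at most $2/\kappa_i$. Hence $w^\top Q_i\tilde y_i\ge\frac12\mu_i\norm w\norm{\tilde y_i}$. It follows that $\frac d{dt}\norm w\le-\gamma_i$ at almost all times at which~\eqref{eq:threshold} holds. We use this for three choices of $\zeta$.

First take $\zeta=0$. As long as $\norm{Cx_i}\le\kappa_iY_i+1$, inequality~\eqref{eq:iss} gives $\norm{x_i}\le X_i$, and $\norm{Cx_i}$ cannot rise above $\kappa_iY_i$. So $\norm{Cx_i}\le\kappa_iY_i$ and $\norm{x_i}\le X_i$ for all time, which proves (i).

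Next take $\zeta=\xi_i=\bar\xi_i$ on $[0,\ell_i+1]$. This gives $\norm{\tilde y_i}\le2\rho_0/3$ on that interval, so the parents form a tree as before. The commands are again bounded and Lipschitz, and~\eqref{eq:recursion} holds.

Finally take $\zeta=Cx_m$. Then $\norm w\le(\kappa_i+1)Y_i$ and $\norm{\bar\xi_i-Cx_m}\le\norm{\xi_i-Cx_m}$. With $T_i=(\kappa_i+1)Y_i/\gamma_i$, we obtain
\[
\norm{Ce_i(t)}\le\sup_{[t-T_i,t]}\big(\kappa_i\norm{\xi_i-Cx_m}+\rho\big),\qquad t\ge T_i.
\]
Indeed, otherwise $\norm w$ would stay above this supremum throughout $[t-T_i,t]$ while decreasing by at least $\gamma_iT_i$, which is impossible. A supremum over a window of fixed length preserves ultimate bounds and $\Psi$-smallness. The induction for (ii)--(iv) therefore applies, starting from $\xi_1=Cx_m$ for $t\ge2$.
\end{proof}

\section{Worst-Case Analysis}\label{sec:lower}

We say that follower $i$ has \textit{information time} $\vartheta$ if $x_i(t)$ depends on the reference only through $(x_m,u_m)$ on $[0,\vartheta(t)]$. The controllers may be centralized, exchange arbitrary messages, and know $f_m$, all agent models and all delays. They cannot query $\pi$ away from the observed trajectory.

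\subsection{Construction of policies from trajectories}

Call a solution $(x,v)$ of $\dot x=Ax+Bv$, on $[0,T]$ or $[0,\infty)$, \textit{$c$-admissible} if $\norm x,\norm v\le c$ and
\[
\norm{v(t)-v(s)}\le c\norm{x(t)-x(s)}\qquad\text{for all }t,s.
\]
Linear changes of coordinates and linear feedback transformations affect only the constants in what follows. By pole placement~\cite{sontag}, we may choose $K$ and coordinates so that $S=A+BK$ is block diagonal, with blocks $k\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ for $k=1,\dots,\lfloor n/2\rfloor$, and a zero if $n$ is odd. Then $\mathrm e^{St}$ is orthogonal, and $\norm{\mathrm e^{St}-\mathrm e^{Ss}}\le n|\mathrm e^{\ii t}-\mathrm e^{\ii s}|$.

\begin{lemma}\label{lem:realize}
Let $(A,B)$ be controllable.
\begin{enumerate}
\item[(a)] For every $c$-admissible pair, some reference in $\cP(L,R)$ has $x_m=x$ and $u_m=v-f_m(x)$ on its interval. Here $L,R$ depend only on $A,B,c$.
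\item[(b)] There is $\delta_0>0$ with the following property. Let $x^0$ be a bounded smooth curve and $f=\dot x^0-Sx^0$. Suppose that, for $0\le j<n$ and all $t,s$,
\begin{equation}\label{eq:residual}
\norm{f^{(j)}(t)}\le\delta_0,\qquad\norm{f^{(j)}(t)-f^{(j)}(s)}\le\delta_0\norm{x^0(t)-x^0(s)}.
\end{equation}
Then fixed linear differential operators applied to $x^0$ give a $c$-admissible pair $(x,v)$ with $\norm{x-x^0}\le\frac14$ and $\norm{x(t)-x(s)}\ge\frac12\norm{x^0(t)-x^0(s)}$. The constant $c$ depends only on $A,B$ and a bound for $x^0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $K_0$ with $A+BK_0$ Hurwitz. The map $x(t)\mapsto v(t)-K_0x(t)$ is well defined, bounded and Lipschitz. A real Lipschitz function on a subset of $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant~\cite{mcshane}. Extending and truncating each component gives a bounded Lipschitz extension $h$. Set $\pi(x)=K_0x+h(x)-f_m(x)$ and $x_m(0)=x(0)$. The solution of $\dot x_m=(A+BK_0)x_m+Bh(x_m)$ is bounded as required, and it extends $x$ by uniqueness.

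(b) By controllability, $I=\sum_{j<n}S^jB\mathsf Y_j$ for some matrices $\mathsf Y_j$. Put $\mathsf Y(z)=\sum_{j<n}z^j\mathsf Y_j$. Since $zI-S$ divides $z^jI-S^j$, there is a polynomial matrix $\mathsf X$ of degree less than $n$ with
\[
(zI-S)\mathsf X(z)+B\mathsf Y(z)=I.
\]
Let $x=x^0-\mathsf X(\frac d{dt})f$ and $v=Kx+\mathsf Y(\frac d{dt})f$. Then $\dot x=Ax+Bv$. By~\eqref{eq:residual}, both correction terms are bounded by $c\delta_0$, and their increments are at most $c\delta_0\norm{x^0(t)-x^0(s)}$. All claims follow for small $\delta_0$.
\end{proof}

\subsection{Optimality of the error count}

\begin{theorem}\label{thm:lower}
Let $(A,B)$ be controllable with $B$ of full column rank. There are $L_0,R_0$ such that, for every $\tau>0$, there are $c,\eps_0>0$ with the following property. For every $\eps\le\eps_0$ and every controller, possibly randomized and dependent on $\eps$, under which follower $i$ has information time $t-\tau$, some reference in $\cP(L_0,R_0)$ gives
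\[
\mathbb E\,\big|\{t:\norm{e_i(t)}>\eps\}\big|\ge c\,\Phi(\eps).
\]
\end{theorem}

\begin{proof}
For small $\eps$, we first construct an admissible pair $(\bar x,\bar v)$ and a set $U$ such that
\begin{equation}\label{eq:base}
|U|\ge c\Phi(\eps),\qquad\norm{\bar x(t)-\bar x(s)}\ge c\eps\min\{1,|t-s|\}\quad(t\in U,\text{ all }s).
\end{equation}
The set $U$ will be a disjoint union of intervals of length at least $1$. All constants in this construction depend only on $(A,B)$.

\textit{A curve through a grid.} Let $M=\lfloor1/\eps\rfloor$ and $d\ge1$. Let $\gamma_0$ traverse, at unit speed, a lattice path that visits each point of $\{1,\dots,M\}^d$ once. Average $\gamma_0(a+s)$ over $s$ against a fixed smooth probability density supported in $[0,\frac1{20}]$. This gives a smooth curve $\gamma:[0,M^d-2]\to[1,M]^d$ with $\norm{\gamma-\gamma_0}\le\frac1{20}$. Each of its derivatives is bounded independently of $M$. Moreover,
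\begin{equation}\label{eq:snake}
\norm{\gamma(a)-\gamma(b)}\ge\tfrac14\min\{1,|a-b|\}.
\end{equation}
If $|a-b|\le\frac12$, at most two consecutive edges are involved, and their directions are equal or orthogonal. Projecting onto the sum of these directions gives $\norm{\gamma(a)-\gamma(b)}\ge|a-b|/2$. If $|a-b|>\frac12$, then $\norm{\gamma_0(a)-\gamma_0(b)}\ge1/\sqrt8$, since nonconsecutive edges are at distance at least $1$. As $1/\sqrt8-\frac1{10}>\frac14$, this proves~\eqref{eq:snake}. It follows that
\begin{equation}\label{eq:snakelip}
\norm{\gamma^{(j)}(a)-\gamma^{(j)}(b)}\le c\norm{\gamma(a)-\gamma(b)},\qquad1\le j\le n.
\end{equation}

\textit{Case $n=p$.} Take $d=n$, $\bar x=\eps\gamma$, $\bar v=B^{-1}(\dot{\bar x}-A\bar x)$ and $U=[0,M^n-2]$. Admissibility and~\eqref{eq:base} follow from~\eqref{eq:snake} and~\eqref{eq:snakelip}.

\textit{Case $n\ge p+2$.} Take $d=n-1$, and let $J:\mathbb R^{n-1}\to\mathbb R^n$ insert a zero as second coordinate. For $0<\delta\le1$, put
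\[
w(t)=\iota+\eps J\gamma(\delta t),\qquad x^0(t)=\mathrm e^{St}w(t),\qquad t\in U=[0,(M^d-2)/\delta].
\]
The first two coordinates of $x^0$ form the complex number $w_1(t)\mathrm e^{\ii t}$, with $w_1\ge1$. Hence $|\mathrm e^{\ii t}-\mathrm e^{\ii s}|\le\norm{x^0(t)-x^0(s)}$. Since $w=\mathrm e^{-St}x^0$ and $x^0$ is bounded, we obtain
\[
\norm{\mathrm e^{St}-\mathrm e^{Ss}}+\eps\norm{\gamma(\delta t)-\gamma(\delta s)}\le c\norm{x^0(t)-x^0(s)}.
\]
The residual is $f=\eps\delta\,\mathrm e^{St}J\gamma'(\delta t)$. By the product rule,~\eqref{eq:snakelip} and the last inequality, it satisfies~\eqref{eq:residual} with $c\delta$ in place of $\delta_0$. Fix a small $\delta$, independent of $\eps$. Lemma~\ref{lem:realize}(b) gives $(\bar x,\bar v)$, and~\eqref{eq:snake} gives~\eqref{eq:base}.

\textit{Case $n=p+1$.} Take $d=n-1$. The Brunovsky form~\cite{sontag} of $(A,B)$ is $\dot y=q_1$, $\dot q=v$, with $q\in\mathbb R^d$. Let $\operatorname{dz}(y)=y-\max\{-1,\min\{1,y\}\}$. Fix a smooth nondecreasing $\chi$ equal to $0$ for $y\le-1$ and to $1$ for $y\ge1$.

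The trajectory consists of laps $j=1,\dots,M^d-2$. In lap $j$, the coordinate $y$ first moves from $-1$ to $1$, with $q=\eps\gamma(j-1+\chi(y))$. Then we apply $v=-\operatorname{dz}(y)\iota$. In the $(y,q_1)$-plane, this produces a half circle of radius $\alpha_j=\eps\gamma_1(j)\in[\eps,1]$, a straight return with $q_1=-\alpha_j$, and a second half circle. The lap ends at $y=-1$, $q=\eps\gamma(j)$, where the next one starts.

Let $a(t)=j-1+\chi(y(t))$ on the first part of lap $j$, and $a(t)=j$ on the rest. The $1$-Lipschitz map
\[
(y,q)\mapsto\Big(\sqrt{q_1^2+\operatorname{dz}(y)^2},\,q_2,\dots,q_d\Big)
\]
sends $\bar x(t)$ to $\eps\gamma(a(t))$. Therefore
\begin{equation}\label{eq:laps}
\eps\norm{\gamma(a(t))-\gamma(a(s))}\le\norm{\bar x(t)-\bar x(s)}.
\end{equation}
At all times,
\[
\bar v=-\operatorname{dz}(y)\iota+\eps\gamma'(a)\chi'(y)\max\{q_1,0\}.
\]
So the pair is admissible, by~\eqref{eq:snakelip} and~\eqref{eq:laps}.

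Let $U$ consist of the times on the straight returns at which $|y|\le\frac12$. If $t\in U$ and $\norm{\bar x(t)-\bar x(s)}<\eps/4$, then $|y(s)|<1$ and $q_1(s)<0$, so $s$ lies on a straight return. By~\eqref{eq:snake} and~\eqref{eq:laps}, it is the same return, and the distance equals $\alpha_j|t-s|\ge\eps|t-s|$. This proves the separation in~\eqref{eq:base}. The laps correspond to all grid points but two, so
\[
|U|=\sum_j\frac1{\alpha_j}\ge\frac1{2\eps}\Big(M^{d-1}\sum_{k=1}^M\frac1k-2\Big)\ge c\Phi(\eps).
\]

\textit{Unpredictable perturbations.} Let $\tau_0=\min\{1,\tau\}$. Choose a nonzero smooth $\psi:\mathbb R\to\mathbb R^p$ supported in $(0,\tau_0)$, and put
\[
\zeta=\operatorname{adj}\big(\tfrac d{dt}I-A\big)B\psi,\qquad \upsilon=\det\big(\tfrac d{dt}I-A\big)\psi.
\]
Then $\dot\zeta=A\zeta+B\upsilon$. We have $\upsilon\not\equiv0$, because a homogeneous linear differential equation with constant coefficients has no nonzero compactly supported solution. Since $B$ is injective, $\zeta\not\equiv0$.

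Select at least $|U|/2$ nonoverlapping intervals $I_k=[a_k,a_k+\tau_0]$ in $U$. For signs $\beta_k\in\{-1,1\}$, define
\[
(x^\beta,v^\beta)(t)=(\bar x,\bar v)(t)+c_1\eps\sum_k\beta_k(\zeta,\upsilon)(t-a_k).
\]
The perturbation vanishes outside $U$, and its increments are at most $cc_1\eps\min\{1,|t-s|\}$. For a small $c_1=c_1(A,B,\tau)$, it is bounded by $1$, and by~\eqref{eq:base} its increments are at most $\frac12\norm{\bar x(t)-\bar x(s)}$. All these pairs are thus admissible with a constant that depends only on $(A,B)$. Lemma~\ref{lem:realize}(a) realizes them in one class $\cP(L_0,R_0)$.

Choose the signs independently and uniformly. For $t\in I_k$, we have $t-\tau\le a_k$, so $x_i(t)$ is independent of $\beta_k$. By the triangle inequality, $\norm{e_i(t)}\ge c_1\eps\norm{\zeta(t-a_k)}$ with probability at least $\frac12$. Integrate over the times at which $\norm{\zeta(t-a_k)}>\frac12\max\norm\zeta$, and sum over $k$. The expected time with $\norm{e_i}>c_2\eps$ is at least $c\Phi(\eps)$, where $c_2=\frac12c_1\max\norm\zeta$. Some choice of signs attains this average. Replacing $\eps$ by $\eps/c_2$ and using~\eqref{eq:gauge} completes the proof.
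\end{proof}

\subsection{Necessity of a bounded age of information}

\begin{proposition}\label{prop:age}
Let $n\ge2$ and let $(A,B)$ be controllable. Suppose that, under a deterministic controller, follower $i$ has a nondecreasing information time $\vartheta$ with $\sup_t(t-\vartheta(t))=\infty$. Then $e_i\not\to0$ for some reference in $\cP$.
\end{proposition}

\begin{proof}
Identify the first coordinate plane with $\mathbb C$, and consider
\[
x^0=\varrho\,\mathrm e^{\ii\varphi},\qquad\dot\varrho=g(\varrho),\qquad\dot\varphi=1+\Omega(\varrho),\qquad\varrho(0)=1,\quad\varphi(0)=0,
\]
where $g>0$ and $\Omega$ are smooth on $[1,2)$, with $C^n$ norms at most $\delta\le1$. The residual satisfies $f^{(j)}=h_j(\varrho)\mathrm e^{\ii\varphi}$, where
\[
h_0=g+\ii\varrho\Omega,\qquad h_{j+1}=gh_j'+\ii(1+\Omega)h_j.
\]
For $j<n$, the $C^1$ norm of $h_j$ is at most $c\delta$. Both $\varrho$ and $\mathrm e^{\ii\varphi}$ are $1$-Lipschitz functions of $x^0$. We can therefore fix $\delta$ so that~\eqref{eq:residual} holds. Provided $\varrho<2$ for all time, Lemma~\ref{lem:realize} gives a reference in $\cP$ within $\frac14$ of $x^0$.

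Choose disjoint nondegenerate closed intervals $J_1'<J_1<J_2'<J_2<\cdots$ in $(1,2)$ that accumulate at $2$. Let $\psi_k$ be smooth, with values in $[0,1]$, supported in $J_k'$, and equal to $1$ on a subinterval. Let $\Omega_k\ge0$ be smooth, nonzero, supported in $J_k$, and of $C^n$ norm at most $\delta$. We take
\[
g=g_0\Big(1-\sum_ka_k\psi_k\Big),\qquad\Omega=\sum_k\beta_k\Omega_k,\qquad a_k\in[0,1),\quad\beta_k\in\{0,1\}.
\]
Here $g_0>0$ is a combination of a locally finite partition of unity on $[1,2)$. Its coefficients are so small that $\norm g_{C^n}\le\delta$ for all choices of the $a_k$, and $\int\Omega_k/g_0\ge3$ for all $k$. Scale each $\Omega_k$ down so that this integral equals $3$.

The time $T_k=\int_{J_k}1/g_0$ that $\varrho$ spends in $J_k$ is now fixed. The time $\bar t_k$ at which it leaves $J_k$ depends only on $a_1,\dots,a_k$, is continuous in $a_k$, and tends to infinity as $a_k\to1$. There are arbitrarily large times with $t-\vartheta(t)\ge T_k$. We can thus choose the $a_k$ successively so that
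\[
\bar t_k\ge k,\qquad\vartheta(\bar t_k)\le\bar t_k-T_k.
\]
In particular, $\varrho<2$ for all time.

The correction in Lemma~\ref{lem:realize}(b) is local in time. Hence $x_i(\bar t_k)$ depends only on $\beta_1,\dots,\beta_{k-1}$, and $x_m(\bar t_k)$ only on $\beta_1,\dots,\beta_k$. Changing $\beta_k$ rotates $x^0(\bar t_k)$ by $3$ radians, so it moves $x_m(\bar t_k)$ by at least $|\mathrm e^{3\ii}-1|-\frac12>1$. Choosing the $\beta_k$ successively gives $\norm{e_i(\bar t_k)}\ge\frac12$ for every $k$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Heterogeneous agents with matched uncertainties can synchronize exactly to any bounded reference with an unknown Lipschitz vector field. Noise-free, time-stamped state records of neighbors suffice, on any rooted digraph and under any bounded delay. Compared with~\cite{source}, this removes acyclicity, the exchange of control actions, instantaneous observation and the parameterization of the uncertainty. It also gives an error count of optimal order in the accuracy.

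The controller stores its entire record, and our constants grow exponentially with $L\bar\tau$ and with the depth of the tree. The optimal order is proved for an inner loop with growing gain; for the bounded-gain law we prove convergence only. Open questions include the best dependence on the delay and the depth, the effect of a memory limit, and better rates for smoother policies.

\begin{thebibliography}{99}

\bibitem{guha} A. Guha and A. M. Annaswamy, ``Online policies for real-time control using MRAC-RL,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2021.

\bibitem{source} M. F. Arevalo-Castiblanco, E. Mojica-Nava, and C. A. Uribe, ``Robust synchronization and policy adaptation for networked heterogeneous agents,'' arXiv:2409.03273, 2024.

\bibitem{baldi} S. Baldi and P. Frasca, ``Adaptive synchronization of unknown heterogeneous agents: An adaptive virtual model reference approach,'' \emph{J. Franklin Inst.}, vol. 356, 2019.

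\bibitem{cyclic} S. Baldi, M. R. Rosa, and P. Frasca, ``Adaptive state-feedback synchronization with distributed input: The cyclic case,'' \emph{IFAC-PapersOnLine}, vol. 51, 2018.

\bibitem{li} Z. Li, X. Liu, W. Ren, and L. Xie, ``Distributed tracking control for linear multiagent systems with a leader of bounded unknown input,'' \emph{IEEE Trans. Autom. Control}, vol. 58, 2013.

\bibitem{lag} ``Delayed state synchronization of continuous-time multi-agent systems in the presence of unknown communication delays,'' arXiv:1903.05794.

\bibitem{lu} M. Lu and L. Liu, ``Distributed feedforward approach to cooperative output regulation subject to communication delays and switching networks,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.

\bibitem{outflow} ``When classical predictors fail: An exact network outflow predictor for heterogeneous multi-agent systems with communication delays,'' arXiv:2512.24735.

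\bibitem{mracdelay} ``Model reference adaptive control of networked systems with state and input delays,'' arXiv:2506.19138.

\bibitem{chen} Y. Chen, T. Liu, and J. Huang, ``Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems,'' arXiv:2602.07975, 2026.

\bibitem{liu} T. Liu, S. Wang, and J. Huang, ``An adaptive distributed observer for a class of uncertain linear leader systems over jointly connected switching networks and its application,'' \emph{IEEE Trans. Autom. Control}, vol. 69, pp. 7340--7355, 2024.

\bibitem{yu} H. Yu and X. Xia, ``Adaptive consensus of multi-agents in networks with jointly connected topologies,'' \emph{Automatica}, vol. 48, pp. 1783--1790, 2012.

\bibitem{voss} H. U. Voss, ``Anticipating chaotic synchronization,'' \emph{Phys. Rev. E}, vol. 61, 2000.

\bibitem{lorenz} E. N. Lorenz, ``Atmospheric predictability as revealed by naturally occurring analogues,'' \emph{J. Atmos. Sci.}, vol. 26, 1969.

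\bibitem{kulkarni} S. R. Kulkarni and S. E. Posner, ``Rates of convergence of nearest neighbor estimation under arbitrary sampling,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, 1995.

\bibitem{xie} L.-L. Xie and L. Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, vol. 45, 2000.

\bibitem{doron} I. Doron-Arad, I. Mehalel, and E. Mossel, ``Online realizable regression and applications for ReLU networks,'' arXiv:2602.19172, 2026.

\bibitem{blanchard} M. Blanchard, ``Universal online learning: An optimistically universal learning rule,'' in \emph{Proc. Conf. Learning Theory}, 2022.

\bibitem{funnel} A. Ilchmann, E. P. Ryan, and C. J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 7, 2002.

\bibitem{leetrenn} J. G. Lee and S. Trenn, ``Asymptotic tracking via funnel control,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2019.

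\bibitem{lynch} N. A. Lynch, \emph{Distributed Algorithms}. Morgan Kaufmann, 1996.

\bibitem{schotz} C. Sch\"otz and M. Siebel, ``Lower bounds for nonparametric estimation of ordinary differential equations,'' arXiv:2407.14993, 2024.

\bibitem{tee} K. P. Tee, S. S. Ge, and E. H. Tay, ``Barrier Lyapunov functions for the control of output-constrained nonlinear systems,'' \emph{Automatica}, vol. 45, 2009.

\bibitem{mitra} A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, ``Distributed state estimation over time-varying graphs: Exploiting the age-of-information,'' \emph{IEEE Trans. Autom. Control}, vol. 67, 2022.

\bibitem{sontag} E. D. Sontag, \emph{Mathematical Control Theory}, 2nd ed. Springer, 1998, ch. 5.

\bibitem{mcshane} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol. 40, 1934.

\end{thebibliography}

\end{document}
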